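# The Value of Looking Before Transmitting on Nonstochastic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cognitive radio sees the rate of a channel before it decides whether to transmit. We determine what this is worth when rates are nonstochastic and a rejected channel cannot be recalled. Suppose there are $N$ channels and $T$ slots, a probe takes one slot, and a probe followed by a transmission takes $L$ slots. We prove that the minimax regret against the best fixed channel has three regimes, $\sqrt{NT}$, $(NT^2/L)^{1/3}$ and $\sqrt{LNT}$, with transitions at $T=NL^2$ and $T=NL^5$. The bounds match up to absolute constants and one transmission. Schemes whose access decision ignores the probed rate lose a factor of up to $L^{1/3}$. We also treat $k$ coordinated users, with matching bounds for each fixed $k$.

## I. INTRODUCTION

We study the sensing/probing/accessing (SPA) problem of Li *et al.* [1]. A user probes a channel, learns its current rate, and then either makes a long transmission or probes again. For nonstochastic rates, the $\epsilon$-SPA scheme of [1] transmits with probability $\epsilon$, whatever the probe has shown. Call a scheme *blind* if, like this one, it decides whether to access before reading the current probe. Blindness looks harmless: when rates are arbitrary, a low rate is no evidence that the next probe will be better. We ask whether reading the probe can reduce the worst-case regret, and by how much.

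Treating each probe and transmission as one bandit round gives regret $O(\sqrt{LNT})$ [2]. Recent work obtains bounded regret when a learner inspects two arms simultaneously, at no cost, and keeps the better one [3], [4]. An SPA radio has none of these advantages. Its second probe uses up airtime, sees rates that may have changed arbitrarily, and forfeits the first opportunity.

We determine the minimax regret, both for general schemes and for blind ones. For one user and $T\ge N$, the values are as follows, up to constant factors and an additive $O(L)$.

| Lifetime | All schemes | Blind schemes |
|---|---|---|
| $T\le NL^2$ | $\sqrt{NT}$ | $(NT^2)^{1/3}$ |
| $NL^2\le T\le NL^3$ | $(NT^2/L)^{1/3}$ | $(NT^2)^{1/3}$ |
| $NL^3\le T\le NL^5$ | $(NT^2/L)^{1/3}$ | $\sqrt{LNT}$ |
| $T\ge NL^5$ | $\sqrt{LNT}$ | $\sqrt{LNT}$ |

Up to lifetime $NL^2$, the radio thus has the regret of a bandit player who may change channel in every slot. The classical rate $\sqrt{LNT}$ becomes optimal only at lifetime $NL^5$. With 16 channels, 20 ms for sensing and probing, and 2 s transmissions, these lifetimes are about an hour and about a century. We have not optimized the constants.

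Section II gives the model and the main theorem. Section III presents the schemes and Section IV the lower bounds. Section V discusses related work, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM

### A. Network and System Model

There are $N$ channels and $k$ centrally coordinated users, where $1\le k<N$. Sensing and probing together take one slot. A transmission takes an integer number $\alpha\ge1$ of slots, and $L=\alpha+1$.

Channel $i$ has rate $R_{i,t}\in[0,1]$ in slot $t$, the same for all users. A busy channel has rate zero. The table of rates is arbitrary and fixed in advance, and we set $R_{i,t}=0$ for $t>T$. It is indexed by real time, so rates keep changing during transmissions.

A user that is not transmitting in slot $t$ either idles or probes one channel $i$ and sees $R_{i,t}$. It may then *access* that channel, transmitting in slots $t+1,\dots,t+\alpha$. As in [1], the probed rate determines the data delivered, namely $\alpha R_{i,t}$. We rescale data by $L/\alpha\in(1,2]$, so that an access *gains* $LR_{i,t}$. Two users may not probe or transmit on the same channel in the same slot.

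### B. Problem Formulation

A static strategy probes and accesses a fixed set $\chi$ of $k$ channels every $L$ slots, with a uniformly random phase. The best one has expected gain
$$\mathrm{OPT}=\max_{|\chi|=k}\ \sum_{i\in\chi}\sum_{t=1}^T R_{i,t}.$$
The *regret* of a scheme is OPT minus its expected gain. Let $\rho^*$ be the infimum, over randomized schemes that know $N,k,L,T$, of the largest regret over all tables. Define
$$\Psi(N,T)=\min\Big\{\sqrt{LNT},\ \max\big\{\sqrt{NT},\,(NT^2/L)^{1/3}\big\}\Big\}.$$

**Theorem 1:** For all $1\le k<N\le T$ and $\alpha\ge1$,
$$\frac{\Psi(N-k+1,T)}{6144}-\frac{k\alpha}{3}\ \le\ \rho^*\ \le\ 68\,\Psi(N,kT).$$

In particular, one user has $\rho^*=\Theta(\Psi(N,T))$ once $T$ also exceeds a constant multiple of $L^2/N$. The upper bound follows from Lemma 3 and Theorem 7. The lower bound is Theorem 9.

## III. OPTIMAL SPA SCHEMES

### A. Random Timetables and Blind SPA

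Our schemes work in consecutive *rounds*. Round lengths are independent copies of a bounded positive integer variable $\ell$ with mean $\mu$, drawn independently of earlier observations. The first round starts in slot $t\ge1$ with probability $\Pr(\ell\ge t)/\mu$. This is the usual stationary renewal process.

**Lemma 2:** Every slot starts a round with probability $1/\mu$.

*Proof:* Call this probability $u_t$. By induction,
$$u_t=\Pr(\ell\ge t)/\mu+\sum_{t'<t}u_{t'}\Pr(\ell=t-t')=1/\mu.\qquad\blacksquare$$

We use one known result. Suppose a learner selects $k$ of $N$ arms in each of $n$ rounds and observes the selected rewards, which lie in $[0,1]$ and are fixed in advance. Then expected regret $2\sqrt{2kNn}$ against the best $k$-set is achievable [2]. With the doubling trick, $10\sqrt{kNn}$ is achievable without knowing $n$.

Consider $\epsilon$-SPA with this learner. Each round probes the learner's set and accesses all of it with probability $\epsilon$.

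**Lemma 3:** This blind scheme has regret at most
$$\frac{(1-\epsilon)kT}{L\epsilon}+10\sqrt{L\epsilon kNT}.$$

*Proof:* Here $\mu=1-\epsilon+L\epsilon\ge L\epsilon$. The expected number of rounds starting by slot $T$ is $T/\mu$. Given the timetable, the learner faces a fixed reward sequence. By Lemma 2 and Jensen's inequality, the probed rates have expected sum at least $\mathrm{OPT}/\mu-10\sqrt{kNT/\mu}$.

A round's access coin is independent of its starting slot and its probed set. The expected gain is therefore $L\epsilon$ times that sum. Now use $\mathrm{OPT}\le kT$. ∎

Taking $\epsilon=1$ gives the term $\sqrt{LNkT}$ in Theorem 1.

### B. SPA That Reads the Probe

*1) Protocol Overview:* On seeing a rate $x$, access with probability $x$. Otherwise probe once more and accept the new rate $y$. This is a form of Cover's randomized threshold rule [5].

Suppose we use this rule with probability $q$ and otherwise accept $x$ outright. The expected accessed rate is
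$$(1-q)x+q\big(x^2+(1-x)y\big)=a(x)+b(y)+\frac q2(x-y)^2,\tag{1}$$
where
$$b(z)=q(z-z^2/2),\qquad a(z)=z-b(z).$$

We learn with the virtual rates $a(R_{i,t})+b(R_{i,t+1})$. On a fixed channel they sum to the true total, up to a boundary term. The square in (1) is a bonus, and it will pay for the variance of our estimates. It does so whether $x$ and $y$ differ because the channels differ or because the rates changed between the two slots.

Both $a$ and $b$ are nondecreasing on $[0,1]$, and $a(z)+b(z)=z$. Hence
$$(a(x)-a(y))^2+(b(x)-b(y))^2\le(x-y)^2.\tag{2}$$

Channels are selected by a two-sided version of the square-root potential of [2]. For a score vector $G\in\mathbb R^N$, let
$$c=N/k,\qquad f(z)=\tfrac12\big(z+\sqrt{z^2+4c}\big),\qquad \Phi(G)=\min_{\lambda\in\mathbb R}\Big\{k\lambda+\sum_i f(G_i-\lambda)\Big\}.$$
Since $f'$ increases strictly from $0$ to $1$, the minimizer $\lambda$ exists and is unique. Put
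$$p_i=f'(G_i-\lambda),\qquad w_i=p_i(1-p_i),\qquad s_i=\tfrac12(p_i+k/N).$$
Both $p$ and $s$ lie in $(0,1)^N$ and sum to $k$.

**Lemma 4:** Start from $G=0$. In each round compute $p,w,s$, and then add to $G$ a vector $v$ with $s_i|v_i|\le1/2$ for all $i$. For every $k$-set $\chi$,
$$\sum_{\text{rounds}}\langle \mathbf 1_\chi-p,\,v\rangle\le 2N+2\sum_{\text{rounds}}\sum_i w_is_iv_i^2.$$

*Proof:* Fix $i$ and let $z=G_i-\lambda$, $d=\sqrt{z^2+4c}$ and $d'=\sqrt{(z+v_i)^2+4c}$. Then $p_i=(1+z/d)/2$ and $w_i=c/d^2$. So $1/d=\sqrt{w_ik/N}\le s_i$, and $|v_i|\le d/2$.

Direct expansion gives $d'^2-(d+zv_i/d)^2=4w_iv_i^2$. Thus $d'\ge d+zv_i/d\ge d/2$, and
$$f(z+v_i)-f(z)-p_iv_i=\frac{2w_iv_i^2}{d'+d+zv_i/d}\le2w_is_iv_i^2.$$
Using the old $\lambda$ in the definition of $\Phi(G+v)$, we get
$$\Phi(G+v)\le\Phi(G)+\langle p,v\rangle+2\sum_iw_is_iv_i^2.$$
Sum over the rounds. Initially $\Phi(0)\le kc+Nf(-c)\le2N$. At the end $\Phi(G)\ge\langle\mathbf 1_\chi,G\rangle$, because $f(z)\ge\max\{z,0\}$. ∎

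For every $k$ we use the parameters
$$\kappa=\frac{NL^2}{kT},\quad q=\min\{1,\kappa^{1/3}\},\quad \xi=\sqrt{\kappa/q},\quad \epsilon=\frac1{1+\xi},\quad\gamma=\frac{\xi}{1+\xi}.\tag{3}$$
They satisfy $q\le\xi$ and
$$\frac{NL}{\xi q}=\frac{\xi kT}{L}=\Lambda,\qquad\text{where }\Lambda=\max\big\{\sqrt{NkT},\,(Nk^2T^2/L)^{1/3}\big\}.\tag{4}$$

*2) Protocol for a Single User:* For a round starting in slot $t$, write $x_i=R_{i,t}$ and $y_i=R_{i,t+1}$.

---

**Algorithm 1** Selective SPA for a Single User

**Parameters:** those of (3), and $\beta=q/4$.

**Initialization:** set $G=0$ and choose the first slot as in Section III-A.

In each round, compute $p$ and $s$, set $v=0$, and choose one of four types. All draws are independent given the past.

1. *Plain* (probability $\epsilon(1-q)$, length $L$). Probe $I\sim p$ and access it.
2. *Selective* (probability $\epsilon q$, length $L+1$). Probe $I\sim p$. With probability $x_I$, access it and afterwards idle for one slot. Otherwise probe $J\sim p$ and access it.
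3. *First test* (probability $\gamma/2$, length $2$). Probe $I\sim s$ and then $J\sim p$. Set $v_I=\beta\,(a(x_I)-a(y_J))/s_I$.
4. *Second test* (probability $\gamma/2$, length $2$). Probe $I\sim p$ and then $J\sim s$. Set $v_J=\beta\,(b(y_J)-b(x_I))/s_J$.

Finally, add $v$ to $G$.

---

The idle slot makes round lengths independent of the rates. The scheme needs $O(N)$ space and one scalar root search per test.

**Theorem 5:** Algorithm 1 has regret at most $19\Lambda+1$.

*Proof:* We keep $k$ in the notation so that the proof can be reused. For each round, define
$$g_i=a(x_i)+b(y_i),\qquad V=\sum_{i,j}p_ip_j(x_i-y_j)^2.$$
Let $E'$ denote expectation given the past, before the round's type is drawn. By (1), and since $q/2=2\beta$,
$$E'[\text{gain}]\ge L\epsilon\,\big(\langle p,g\rangle+2\beta V\big).\tag{5}$$
The two probes of a test are independent. So, for a number $\theta$ that does not depend on $i$,
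$$E'[v_i]=\frac{\gamma\beta}{2}(g_i-\theta).\tag{6}$$
Here $\theta=\sum_jp_j(a(y_j)+b(x_j))$. By $w_i\le p_i$ and (2),
$$E'\sum_iw_is_iv_i^2\le\frac{\gamma\beta^2}{2}\sum_{i,j}p_ip_j\Big[(a(x_i)-a(y_j))^2+(b(x_i)-b(y_j))^2\Big]\le\frac{\gamma\beta^2}{2}V.\tag{7}$$

From now on, unmarked sums run over the rounds starting by slot $T$. There are at most $T$ of them, and the past determines whether a round is among them. We may therefore add the conditional expectations.

Let $\chi$ attain OPT. Lemma 4 applies because $s_i|v_i|\le\beta\le1/2$. The shift $\theta$ cancels because $\mathbf 1_\chi$ and $p$ have the same sum. Thus (6) and (7) give
$$E\sum\langle\mathbf 1_\chi,g\rangle\le E\sum\big(\langle p,g\rangle+2\beta V\big)+\frac{4N}{\gamma\beta}.$$
By Lemma 2 and telescoping, the left side equals
$$\frac1\mu\sum_{i\in\chi}\sum_{t=1}^T\big(a(R_{i,t})+b(R_{i,t+1})\big)=\frac1\mu\Big(\mathrm{OPT}-\sum_{i\in\chi}b(R_{i,1})\Big)\ge\frac{\mathrm{OPT}-k}{\mu}.$$
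The mean round length is $\mu=\epsilon(L+q+2\xi)$. By (5), the expected total gain is at least
$$\frac{L}{L+q+2\xi}(\mathrm{OPT}-k)-\frac{4NL}{\xi\beta}.$$
Using $\mathrm{OPT}\le kT$, $q\le\xi$ and (4), the regret is at most
$$\frac{(q+2\xi)kT}{L}+\frac{4NL}{\xi\beta}+k\le\Big(3+\frac{4q}{\beta}\Big)\Lambda+k.\tag{8}$$
Substitute $\beta=q/4$ and $k=1$. ∎

*3) Multiple Users:* A user that rejects its first channel must not collide with one that accepts. Define a *plan* to be a set of $k$ ordered pairs $(i,j)$ of channels, with $i=j$ allowed, in which no channel occurs in two different pairs. Let $W=\sum_iw_i$.

**Lemma 6:** For any $p\in(0,1)^N$ with sum $k$, a random plan with the following properties can be sampled in polynomial time. The probabilities $\pi_{ij}$ that it contains $(i,j)$ satisfy
$$\sum_j\pi_{ij}=\sum_j\pi_{ji}=p_i,\qquad \pi_{ij}\ge\frac{w_iw_j}{4W}.$$

*Proof:* Color each channel red or blue by an independent fair coin. Join differently colored channels $i,j$ by an edge of weight $w_iw_j/W$. Let $d_i\le w_i$ be the resulting weight at $i$. Attach to each $i$ a pendant edge of weight $p_i-d_i/2\ge p_i/2$.

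This graph is bipartite. The weight at channel $i$ is $p_i+d_i/2\le1$, and the total weight is $k$. The weights thus form a flow of value $k$ in a unit-capacity network. By flow integrality, they decompose in polynomial time into a convex combination of matchings of size $k$.

Sample one matching. Turn a pendant edge at $i$ into $(i,i)$, and orient every other edge by a fair coin. Each of the two marginals at $i$ is $(p_i-d_i/2)+d_i/2=p_i$. For $i\ne j$, the coloring and orientation give $\pi_{ij}=w_iw_j/(4W)$. Finally, $\pi_{ii}\ge p_i/2\ge w_i^2/(4W)$. ∎

Run Algorithm 1 with one timetable for all users, with $\beta=q/16$, and with two changes.

- In a plain or selective round, sample a plan and give each user one of its pairs as $(I,J)$. Users accept or reject separately.
- In a test, replace the draw from $s$ by a random $k$-set with marginals $s$, such as the first coordinates of a plan for $s$. Replace the draw from $p$ by a single channel drawn from $w/W$. Apply the update formula to every member of the $k$-set.

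**Theorem 7:** This scheme has no collisions, and its regret is at most $68\Lambda$.

*Proof:* Different pairs of a plan share no channel, and every transmission ends within its round. So no collision occurs.

Redefine $V=W^{-1}\sum_{i,j}w_iw_j(x_i-y_j)^2$. By (1) and Lemma 6, the conditional expected gain of a round is at least $L\epsilon(\langle p,g\rangle+qV/8)$, which is (5). Equation (6) holds with $w_j/W$ in place of $p_j$ in $\theta$. Inequality (7) holds with $w_iw_j/W$ in place of $p_ip_j$.

These three facts imply (8), which now reads $67\Lambda+k$. Finally, $k\le\Lambda$. ∎

## IV. PERFORMANCE LIMITS

Both lower bounds compare a null distribution $P_0$ on tables with alternatives $P_1,\dots,P_K$. The *record* of a run consists of the scheme's random bits and its observations. Simultaneous probes are ordered by user.

Let $M$ count certain probes, where whether a probe counts is determined before its result is seen. Given $m>0$, cut the record just before $M$ would exceed $m$. Let $\tilde P_j$ be the law of the cut record.

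**Lemma 8:** Suppose $\sum_{j=1}^K\mathrm{KL}(\tilde P_0\|\tilde P_j)\le K/32$. Then any functions $H_j\in[0,1]$ of the full record satisfy
$$\frac1K\sum_{j}E_jH_j\le\frac1KE_0\Big[\mathbf 1\{M\le m\}\sum_jH_j\Big]+\frac18+\max_{j\ge1}\frac{E_jM}{m}.$$

*Proof:* The variable $H_j\mathbf 1\{M\le m\}$ is a function of the cut record. By the inequalities of Pinsker and Jensen, replacing $E_j$ by $E_0$ changes its mean by at most $1/8$ on average over $j$. Markov's inequality bounds $P_j(M>m)$. ∎

We also use the Bernoulli bound $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$.

### A. Lower Bound for All Schemes

Strong independent noise would not make a hard instance, since the radio could profit from it by probing. We hide the best channel under noise common to all channels. A second probe can remove this noise, but costs a slot. The remaining noise consists of spikes too rare to repay that cost.

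**Theorem 9:** Let $K=N-k+1$ and $T\ge N$. If a scheme has worst-case regret $\rho$, then
$$D:=3\rho+k\alpha\ \ge\ \Psi(K,T)/2048.$$

*Proof:* Write $\Psi=\Psi(K,T)$. The zero table shows that $\rho\ge0$. If $T<L^2/K$, then $\Psi=\sqrt{KT}<L\le2\alpha$ and the claim holds. Otherwise $T\ge\max\{K,L^2/K\}\ge L$. Put
$$n=\lfloor T/L\rfloor,\qquad \sigma=\frac1{2L},\qquad\Delta=\frac{\Psi}{32T},\qquad m=\Delta nL.$$
We have
$$\Delta\le\frac1{32},\quad L\Delta\le\frac K{32},\quad n\Delta^2\le\frac K{1024},\quad m\min\{\Delta,L\Delta^2\}\le\frac K{1024}.\tag{9}$$
The first three bounds follow from $T\ge K$, $KL^2/T\le K^2$ and $\Psi^2\le LKT$, respectively. The last holds because either $\Psi^2\le KT$ or $\Psi^3\le KT^2/L$.

Divide the first $nL$ slots into blocks of length $L$. All later rates are zero. For each block, draw independent bits $B,Z_1,\dots,Z_K$. Under $P_j$, the bit $B$ has mean $1/2$ and $Z_i$ has mean $\sigma+\Delta\mathbf 1\{i=j\}$. Throughout the block, channel $i\le K$ has rate $(1+X_i)/3$, where $X_i=\max\{B,Z_i\}$. The other $k-1$ channels have rate $1$.

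In a block, let $Q$ be the set of probed channels in $\{1,\dots,K\}$. Define
$$M=\sum_{\text{blocks}}(|Q|-1)_+.$$

*Step 1: extra probes cost regret.* Fix $j\ge1$. Compare the scheme with the set consisting of channel $j$ and the $k-1$ channels of rate $1$.

Assign each access to the block containing its probe. Suppose a block has $A$ accesses, of which $A'$ are on channels $i\le K$. Each user and each channel takes part in at most one of them. So $A\le k$ and $A-A'\le k-1$.

Put $Y=(1-B)(Z_j-\sum_{i\in Q}Z_i)$. Then $X_j\ge Y$, and $X_j-X_i\ge Y$ for every $i\in Q$. The block's regret, multiplied by $3/L$, is
$$3k-2+X_j-3(A-A')-\sum_{\text{accessed }i\le K}(1+X_i)\ \ge\ (k-A)+(A'-1)_++Y.$$
Indeed, if $A'=0$, the left side is $3(k-1-A)+1+X_j$ with $A\le k-1$. If $A'\ge1$, bounding all but one of the accessed $X_i$ by $1$ shows that it is at least $3(k-A)+A'-1+Y$.

Call a probe *wasted* if no access follows it. A user with $A_u$ accesses and $M_u$ wasted probes in the $n$ blocks satisfies $LA_u+M_u\le nL+\alpha$. Hence $L\sum_{\text{blocks}}(k-A)$ is at least the total number of wasted probes minus $k\alpha$.

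In each block, $(|Q|-1)_+$ is at most $(A'-1)_+$ plus the number of wasted probes. Therefore
$$D\ge E_jM+L\sum_{\text{blocks}}E_jY.$$

The bit $Z_i$ affects nothing until channel $i$ is probed in its block. It is thus independent of the pair $(B,\mathbf 1\{i\in Q\})$. Since $(1-B)|Q|\le(1-B)+(|Q|-1)_+$,
$$E_jY\ge\Delta\Big(\tfrac12-E_j\big[(1-B)\mathbf 1\{j\in Q\}\big]\Big)-\sigma E_j(|Q|-1)_+.$$
The factor multiplying $\Delta$ is nonnegative.

In each block, give credit $1/2$ to the first member of $Q$ probed, and credit $1$ to every other member. Let $nH_j$ be the total credit of channel $j$. Then $H_j\in[0,1]$ and $\sum_jH_j\le1/2+M/n$. The first member is chosen independently of $B$, so the expected credit of $j$ in a block is at least $E_j[(1-B)\mathbf 1\{j\in Q\}]$. As $L\sigma=1/2$, we obtain
$$D\ge\tfrac12E_jM+m\big(\tfrac12-E_jH_j\big)_+.\tag{10}$$

*Step 2: few extra probes reveal little.* Enlarge the cut record as follows. When a second member of $Q$ is probed, reveal $B$ and the $Z$-bit of the first member. Also reveal the $Z$-bit of the second and each later member as it is probed. This can only increase the divergence.

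In the chain rule for $P_0$ against $P_j$, only three kinds of observation contribute.

- Probing $j$ as the first member contributes $\mathrm{kl}\big(\frac{1+\sigma}2,\frac{1+\sigma+\Delta}2\big)\le2\Delta^2$.
- Probing $j$ as a later member contributes $\delta=\mathrm{kl}(\sigma,\sigma+\Delta)\le2\Delta^2/(\sigma+\Delta)\le4\min\{\Delta,L\Delta^2\}$.
- Revealing $(B,Z_j)$ when $j$ was first contributes nothing if $X_j=0$, and at most $2\delta$ if $X_j=1$. The reason is that this pair has unconditional divergence $\delta$, and $P_0(X_j=1)\ge1/2$.

Summed over $j$, these occur at most $n$, $m$ and $m$ times, respectively. By (9),
$$\sum_j\mathrm{KL}(\tilde P_0\|\tilde P_j)\le2n\Delta^2+3m\delta\le\frac{14K}{1024}\le\frac K{32}.$$

*Step 3: conclusion.* Suppose $D<m/32$. Then (10) gives $E_jM\le m/16$ for all $j\ge1$. By Lemma 8, $K\ge2$ and (9),
$$\frac1K\sum_jE_jH_j\le\frac1{2K}+\frac{L\Delta}{K}+\frac18+\frac1{16}\le\frac{15}{32}.$$
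For some $j$, (10) now gives $D\ge m/32$, a contradiction. Hence $D\ge m/32\ge\Delta T/64=\Psi/2048$. ∎

### B. Lower Bound for Blind Schemes

A blind scheme may base its access decision on all earlier observations, but not on the current probe. Let
$$\Psi_0=\min\{(NT^2)^{1/3},\sqrt{LNT}\}.$$

**Theorem 10:** For one user and $T\ge N$, the minimax regret of blind schemes lies between $\Psi_0/512-\alpha$ and $11\Psi_0$.

*Proof:* For the upper bound, take $L\epsilon=\min\{L,(T/N)^{1/3}\}$ in Lemma 3.

For the lower bound, note that $\Psi_0\le T$, so we may assume $T\ge\alpha$. Put $\Delta=\Psi_0/(32T)$ and $m=\Delta T$. Under $P_j$, let all rates be independent. Each $R_{i,t}$ equals $1$ with probability $1/2+\Delta\mathbf 1\{i=j\}$ and equals $1/2$ otherwise.

Among the probes in slots $1,\dots,T$, let $M$ be wasted, let $A$ lead to an access, and let $A_j$ lead to an access on channel $j$. Then $LA+M\le T+\alpha$. By blindness, the expected gain is $L\,E_j[3A/4+\Delta A_j/2]$.

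Put $H_j=LA_j/(T+\alpha)$, so that $\sum_jH_j\le1$. Comparison with channel $j$ shows that the worst-case regret $\rho$ satisfies
$$\rho+\alpha\ge\tfrac34E_jM+\tfrac m2(1-E_jH_j).\tag{11}$$

The cut record contains at most $2T/L+m$ probes. Each contributes at most $5\Delta^2$ to one of the divergences. Their sum is therefore at most $5(2T\Delta^2/L+T\Delta^3)\le N/32$.

Suppose $\rho+\alpha<m/16$. Then $E_jM\le m/12$ for all $j\ge1$. By Lemma 8, some $j$ has $E_jH_j\le\frac12+\frac18+\frac1{12}=\frac{17}{24}$. Now (11) gives $\rho+\alpha\ge7m/48$, a contradiction. Thus $\rho+\alpha\ge m/16=\Psi_0/512$. ∎

### C. Further Discussions

*1) Coherence and recall:* The tables in Theorem 9 are constant on known blocks of $L$ slots. Suppose a single user may, after any probe, access any channel it has probed in the current block. The proof is unchanged, since it needs only that the accessed channel lies in $Q$. Thus coherence over one probe-and-access cycle, even with recall, does not improve the minimax order. Algorithm 1 attains that order with neither.

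*2) The adversary:* The table must be fixed in advance. Otherwise an adversary could set all rates to $1$ while a single user transmits and to $1/2$ at other times. With $A\le T/2+1$ accesses, the regret would be at least $T/2+\alpha(A-1)/2-LA/2\ge T/4-L/2$.

## V. RELATED WORK

Shu and Krunz [6] treated sequential probing of stochastic channels by optimal stopping. Li *et al.* [1] introduced $\epsilon$-SPA for nonstochastic channels and analyzed its regret per probing round. With $\epsilon$ tuned, their throughput bound corresponds to $\Psi_0$ up to a logarithmic factor. Lemma 3 is their scheme with a sharper bandit subroutine. The rate $\Psi_0$ parallels the $T^{2/3}$ rate for paid observations of Seldin *et al.* [7].

Bhaskara *et al.* [3] showed that keeping the better of two actions can give regret independent of the horizon. The closest work to ours is that of Guan [4], who obtained $O(N)$ regret for adversarial bandits with two free simultaneous probes. That proof centers each estimate at a second sampled arm and cancels the stability term of a square-root potential against the surplus of the maximum. Our tests use the same centering and cancellation, a form of which appeared earlier in Saad and Blanchard [8]. The new step is to obtain the cancellation from probes in different slots, without recall, through (1) and the virtual rates.

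Russo *et al.* [9] and Di Gregorio *et al.* [10] gave tradeoffs between regret and a query budget under full feedback. Bacchiocchi *et al.* [11] studied best-action queries under bandit feedback. In these models a query compares actions in the same round and takes no time.

Randomized acceptance goes back to Cover [5], and Feige *et al.* [12] used reward-dependent switching in a different adversarial problem. Noise shared by all arms appears in the bandit lower bounds of Gerchinovitz and Lattimore [13]. To our knowledge, the three regimes of Theorem 1 and the separation from blind schemes are new.

## VI. CONCLUSIONS

We determined the minimax regret of single-user SPA on nonstochastic channels. Reading the probe helps even when rates are arbitrary, and two probes per access decision suffice to obtain the full benefit.

For $k\le N/2$ users, our bounds differ by a factor $O(k^{2/3})$, apart from the additive term, and the exact dependence on $k$ remains open. Our guarantees are in expectation and assume coordinated users with common rates. User-dependent rates and decentralized operation are further open directions.
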